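\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\GMM}{\mathrm{GMM}(\mu^*,\pi)}
\newcommand{\U}{\mathcal{U}_{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Local Convergence of EM and Gradient EM\\ for Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segol and Nadler proved that population EM converges linearly to the centers of a Gaussian mixture with known weights and identity covariances, from any initial guess in which each center is off by at most a fraction $\lambda<\frac12$ of the distance to its nearest neighbor. They required a separation of order $\sqrt{\log(1/\pi_{\min})}$, where $\pi_{\min}$ is the smallest weight. We give a self-contained proof of this theorem in about a page, with a weaker separation condition and a faster rate. The error of an EM step is written as a sum of exchanges of mass between pairs of components, and each exchange is dominated pointwise by small multiples of Gaussian densities. The proof needs no derivatives of the EM weights, no matrix estimates and no dimension reduction. The same ingredients give short proofs for gradient EM and for finite samples.
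\end{abstract}

\section{INTRODUCTION}

A Gaussian mixture model (GMM) describes a population made of several normally distributed groups whose labels are hidden. Fitting one to data is a problem as old as the work of Pearson \cite{pearson}. We consider $K\ge2$ components in $\R^d$ with identity covariance. With $\phi$ the standard Gaussian density on $\R^d$, the mixture density is
\begin{equation}\label{eq:density}
f(x)=\sum_{i=1}^K p_i(x),\qquad p_i(x)=\pi_i\,\phi(x-\mu_i^*).
\end{equation}
The mixing weights $\pi_i>0$ sum to one and are given, and the task is to recover the centers $\mu_i^*$. We write $\pi_{\min},\pi_{\max}$ for the extreme weights, and $R_{\min},R_{\max}$ for the extreme distances between two distinct centers.

The usual tool for this task is the EM algorithm \cite{dempster}, or its gradient variant. Either can be trapped by a bad local maximum of the likelihood \cite{jin}. One therefore asks how accurate the initial guess must be, and how far apart the centers must lie, for the iterations to reach the truth.

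Segol and Nadler \cite{SN} answered this question for essentially the largest possible balls around the centers. Their main theorem lets each initial center be off by any fixed fraction $\lambda<\frac12$ of the distance to the nearest other center. It states that if $R_{\min}\ge C(\lambda)\sqrt{\log(1/\pi_{\min})}$, then every population EM step at least halves the error. Their proof differentiates the EM weights and bounds the operator norms of the resulting matrices. It takes a proposition, a corollary and eight lemmas. These include a monotonicity analysis of a logistic-Gaussian integral, a reduction to dimension $\min(d,2K)$, fourth moment estimates with a case analysis over triples of components, and a separate argument that the iterates stay in the initialization region.

Our contribution is a short proof of this theorem. Theorem \ref{thm:pop} below contains it, explicit constants included, and Section \ref{sec:pop} gives the entire proof. As by-products we treat gradient EM (Theorem \ref{thm:grad}) and both sample algorithms (Theorems \ref{thm:sample} and \ref{thm:samplegrad}). For equal weights and fixed $\lambda$, the sample size needed for a given accuracy drops from order $K^3d$ in \cite{SN} to order $K^2d$, up to logarithms.

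The proof rests on two observations. Let $w_i(x)$ be the weight that the current estimate gives to component $i$ at the point $x$. First, the error in updating center $i$ comes from the mass $w_ip_j$ that it takes from each other component $j$, less the mass $w_jp_i$ that it gives back. The logarithm of the ratio of these two functions is affine in $x$, and is of the size of the current error. This produces the contraction. Second, each of the two functions lies below an exponentially small multiple of a single Gaussian density. Hence the only integral we must compute is the second moment of a univariate Gaussian.

\subsection{Previous work}

The centers of a GMM can be learned by projection and clustering when they are far apart \cite{dasgupta,vempala}, and by the method of moments at a cost exponential in $K$ when they are not \cite{moitra}. Regev and Vijayaraghavan \cite{regev} identified $\sqrt{\log K}$ as the order of separation at which polynomially many samples begin to suffice.

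For EM itself, Balakrishnan, Wainwright and Yu \cite{BWY} developed the approach of proving a population contraction and then transferring it to samples. Two balanced components were analyzed globally in \cite{xu,daskalakis}. For general $K$, local convergence was proved by Yan, Yin and Sarkar \cite{yan} and by Zhao, Li and Sun \cite{zhao}, under a separation that grows like $\sqrt{\min(d,K)}$ up to logarithms. Kwon and Caramanis \cite{kwon} reached the order $\sqrt{\log K}$ for $\lambda\le\frac1{16}$, while also estimating weights and variances. After \cite{SN}, Bing, Kong and Li \cite{bing} handled unknown weights and an unknown common covariance, with a contraction factor exponentially small in the squared separation. Their general theorem requires an initial error below $\frac{\sqrt2-1}{2}R_{\min}$. These analyses for general $K$ all obtain the contraction near $\mu^*$ by differentiating the weights.

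Several of our ingredients are borrowed. That a wrong component receives exponentially small weight on average is central to \cite{kwon,SN}. We take from \cite{SN} the idea of comparing just two weights along the line through their estimated centers. Our pointwise form of this estimate uses the exponential tilting behind Chernoff's bound \cite{chernoff}. Accounting for the mass that a cluster gains and loses is standard in the study of Lloyd's algorithm \cite{kumar,lu}; see \cite{serov} for soft assignments. The cancellation between gain and loss is analogous to detailed balance for Markov chains, and we quantify it by the classical inequality between the logarithmic and arithmetic means \cite{carlson}. To our knowledge, this cancellation has not previously been used to prove that EM contracts. Our finite sample argument follows the covering scheme of \cite{zhao,SN}.

\section{PROBLEM SETUP AND NOTATIONS}

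\subsection{Notations}

We mostly keep the notation of \cite{SN}, and cite its results by their numbers in the arXiv version. Thus $X\sim\GMM$ means that $X$ has density \eqref{eq:density}, the norm is Euclidean, $R_{ij}=\|\mu_i^*-\mu_j^*\|$ and $R_i=\min_{j\ne i}R_{ij}$. An estimate $\mu=(\mu_1,\dots,\mu_K)$ has an absolute and a relative error,
\[
E(\mu)=\max_i\|\mu_i-\mu_i^*\|,\qquad \rho(\mu)=\max_i\frac{\|\mu_i-\mu_i^*\|}{R_i}.
\]
For $\lambda\in(0,\frac12)$, the initialization region and the exponent in our bounds are
\[
\U=\{\mu:\rho(\mu)\le\lambda\},\qquad b=\frac{(1-2\lambda)^2}{8}.
\]
Directly from the definitions,
\begin{equation}\label{eq:rho}
R_{\min}\,\rho(\mu)\le\min\big(E(\mu),\lambda R_{\min}\big)\qquad\text{for }\mu\in\U .
\end{equation}

\subsection{Population and Sample EM}

An estimate $\mu$ defines the weights
\[
w_i(x)=w_i(x,\mu)=\frac{\pi_i\phi(x-\mu_i)}{\sum_{k}\pi_k\phi(x-\mu_k)} .
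\]
Population EM moves $\mu_i$ to $\mu_i^+=\E[w_i(X)X]/\E[w_i(X)]$. Population gradient EM with step size $s$ moves it to $\mu_i^+=\mu_i+s\E[w_i(X)(X-\mu_i)]$. In terms of
\[
W_i=\E[w_i(X)],\qquad N_i=\E[w_i(X)(X-\mu_i^*)],
\]
the two updates read
\begin{align}
\mu_i^+-\mu_i^*&=N_i/W_i &&\text{(EM)},\label{eq:em}\\
\mu_i^+-\mu_i^*&=(1-sW_i)(\mu_i-\mu_i^*)+sN_i &&\text{(gradient EM)}.\label{eq:gem}
\end{align}
The sample algorithms use, in place of $W_i$ and $N_i$, the corresponding averages $\widehat W_i$ and $\widehat N_i$ over observations $X_1,\dots,X_n$. The same observations serve in every iteration. For each algorithm, $\mu^t$ denotes the result of $t$ steps from $\mu^0=\mu$.

\section{LOCAL CONVERGENCE OF EM AND GRADIENT EM}

\subsection{Population EM}

The main result is the following form of the theorem of Segol and Nadler.

\begin{theorem}\label{thm:pop}
Let $\lambda\in(0,\frac12)$ and $X\sim\GMM$, where
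\begin{equation}\label{eq:sep}
R_{\min}^2\ge\frac2b\log\frac{16}{b\,\pi_{\min}} .
\end{equation}
From any $\mu\in\U$, the population EM iterates remain in $\U$ and satisfy $E(\mu^t)\le\kappa^tE(\mu)$, with
\[
\kappa=\frac{8R_{\min}^2}{\pi_{\min}}\,e^{-bR_{\min}^2}\le\frac12\sqrt{\pi_{\min}} .
\]
In particular, $E(\mu^t)\le2^{-t}E(\mu)$.
\end{theorem}

The counterpart for gradient EM is as follows.

\begin{theorem}\label{thm:grad}
In the setting of Theorem \ref{thm:pop}, let $0<s\le1/\pi_{\max}$ and $\gamma=1-\frac38s\pi_{\min}$. From any $\mu\in\U$, the population gradient EM iterates remain in $\U$ and satisfy $E(\mu^t)\le\gamma^tE(\mu)$.
\end{theorem}

Theorem \ref{thm:pop} is proved in Section \ref{sec:pop}, and Theorem \ref{thm:grad} in Appendix \ref{app:grad}.

For comparison, \cite[Theorem 3.1]{SN} asserts that $E(\mu^t)\le2^{-t}E(\mu)$ on the same region $\U$, provided that
\begin{equation}\label{eq:SNsep}
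R_{\min}^2\ge\frac4c\log\frac{32(K-1)\sqrt{14(1+\theta)}}{3\,c\,\pi_{\min}},
\qquad c=\frac{b}{(1+2\lambda)^2},\quad\theta=\frac{\pi_{\max}}{\pi_{\min}} .
\end{equation}
Since $c\le b$ and $\frac{32}3(K-1)\sqrt{14(1+\theta)}>16$, condition \eqref{eq:SNsep} implies \eqref{eq:sep}. Theorem \ref{thm:pop} therefore contains their theorem for every $\lambda$, $K$, $d$ and $\pi$. With equal weights and $\lambda=\frac1{16}$, for instance, the leading coefficient of $\sqrt{\log K}$ in the required separation falls from about $10.3$ to $32/7<4.6$.

Theorem \ref{thm:grad} has the rate of \cite[Theorem 3.2]{SN}. That result is stated for all $s<1/\pi_{\min}$, a range which ours covers when the weights are equal. For unequal weights that range is in general too large; see Remark \ref{rem:step}.

\subsection{Sample EM}

For a sample size $n$ and a failure probability $\delta\in(0,1)$, put $D=Kd\log(nR_{\max}/\delta)$. Below, $C$ and $C_1$ are universal constants.

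\begin{theorem}\label{thm:sample}
Let $\lambda\in(0,\frac12)$, and let $X_1,\dots,X_n\sim\GMM$ be independent. Assume \eqref{eq:sep} and
\begin{equation}\label{eq:n}
n\ge\frac{CD}{\pi_{\min}}\max\left(1,\frac1{(1-2\lambda)^2\lambda^2R_{\min}^2}\right).
\end{equation}
With probability at least $1-\delta$, the sample EM iterates from every $\mu\in\U$ remain in $\U$ and satisfy, for all $i$ and $t$,
\begin{equation}\label{eq:sampleerr}
\|\mu_i^t-\mu_i^*\|\le2^{-t}E(\mu)+\frac{C_1}{1-2\lambda}\sqrt{\frac{D}{n\pi_i}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:samplegrad}
With $s$ and $\gamma$ as in Theorem \ref{thm:grad}, Theorem \ref{thm:sample} also holds for sample gradient EM, with $\gamma^t$ in place of $2^{-t}$.
\end{theorem}

Up to the universal constant, the sample size conditions of \cite[Theorems 3.3 and 3.4]{SN} imply \eqref{eq:n}. The statistical errors there scale as $1/\pi_i$ rather than $1/\sqrt{\pi_i}$, and the one for gradient EM has $\max(\frac1{1-2\lambda},\lambda R_i)$ in place of $\frac1{1-2\lambda}$. We do not claim that \eqref{eq:sampleerr} is optimal. From smaller initialization regions, an error of order $\sqrt{d/(n\pi_{\min})}$, up to logarithms, is obtained in \cite{kwon} with sample splitting and in \cite{bing} without it.

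\section{PROOF FOR THE POPULATION EM}\label{sec:pop}

We first record what is needed from the separation. With $y=bR_{\min}^2$, condition \eqref{eq:sep} says that $e^{-y/2}\le b\pi_{\min}/16$. As $b\le\frac18$, this gives $y>9$ and $R_{\min}>8$. As $y\le4e^{y/4}$, it also gives the stated bound on the rate,
\begin{equation}\label{eq:kappa}
\kappa=\frac{8ye^{-y}}{b\pi_{\min}}\le\frac y2e^{-y/2}\le2e^{-y/4}\le\frac12\sqrt{\pi_{\min}} .
\end{equation}

The next proposition bounds the mass that component $i$ loses to component $j$.

\begin{proposition}\label{prop:env}
Let $\mu\in\U$ and $i\ne j$. There is a point $m_{ij}$, within distance $\frac32R_{ij}$ of each of $\mu_i,\mu_j,\mu_i^*,\mu_j^*$, such that for all $x\in\R^d$,
\[
w_j(x)\,p_i(x)\le\alpha_{ij}\,\phi(x-m_{ij}),\qquad\text{where }\ \alpha_{ij}=\alpha_{ji}=\frac{\pi_i\pi_j}{\pi_{\min}}\,e^{-bR_{ij}^2}.
\]
\end{proposition}

\begin{proof}
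Put $R=R_{ij}$ and $r=(\frac12-\lambda)R$, so that $r^2/2=bR^2$. Both $\mu_i$ and $\mu_j$ are within $\lambda R$ of their true values. Hence $\mu_j-\mu_i=Au$ with $\|u\|=1$ and $A\ge2r$. Take $m=m_{ij}=\mu_i^*+ru$. Since $r+\lambda R=R/2$, the triangle inequality gives the four distance bounds, and also $\|m-\mu_i\|\le R/2\le\|m-\mu_j\|$. So, with $z=u^\top(x-m)$,
\[
w_j(x)\le\frac{\pi_j\phi(x-\mu_j)}{\pi_i\phi(x-\mu_i)}
=\frac{\pi_j\phi(m-\mu_j)}{\pi_i\phi(m-\mu_i)}\,e^{Az}\le\frac{\pi_j}{\pi_i}\,e^{Az}.
\]
Using this for $z<0$, and $w_j\le1$ for $z\ge0$, we get $\pi_iw_j(x)\le\max(\pi_i,\pi_j)e^{rz}\le\frac{\pi_i\pi_j}{\pi_{\min}}e^{rz}$. Now multiply by $\phi(x-\mu_i^*)=e^{-rz-r^2/2}\phi(x-m)$.
\end{proof}

We can now control the denominator and the numerator in \eqref{eq:em}.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:sep}. For every $\mu\in\U$ and every $i$,
\[
|W_i-\pi_i|\le\tfrac18\pi_i,\qquad\|N_i\|\le\tfrac34\pi_i\,\kappa R_{\min}\,\rho(\mu).
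\]
\end{lemma}

\begin{proof}
Let $F_{ij}=w_ip_j-w_jp_i$. From $\sum_jp_j=f$ and $\sum_jw_j=1$ we have $w_if=p_i+\sum_{j\ne i}F_{ij}$. Since $p_i$ has mass $\pi_i$ and is centered at $\mu_i^*$,
\begin{equation}\label{eq:flux}
W_i-\pi_i=\sum_{j\ne i}\int F_{ij}(x)\,dx,\qquad N_i=\sum_{j\ne i}\int F_{ij}(x)(x-\mu_i^*)\,dx .
\end{equation}
By Proposition \ref{prop:env}, $\int F_{ij}$ is a difference of two numbers in $[0,\alpha_{ij}]$. Thus $|W_i-\pi_i|\le\sum_{j\ne i}\alpha_{ij}\le\pi_ie^{-y}/\pi_{\min}\le\pi_i/8$.

For $N_i$ we use the cancellation between the two terms of $F_{ij}$. In their ratio, the mixing weights and the common denominator of $w_i$ and $w_j$ drop out:
\[
\log\frac{w_ip_j}{w_jp_i}=L_i-L_j,\qquad
L_k(x)=\log\frac{\phi(x-\mu_k)}{\phi(x-\mu_k^*)}=(\mu_k-\mu_k^*)^\top\Big(x-\frac{\mu_k+\mu_k^*}2\Big).
\]
Any $a,a'>0$ satisfy $|a-a'|\le\frac{a+a'}2|\log\frac a{a'}|$, which is $|\tanh z|\le|z|$ at $z=\frac12\log\frac a{a'}$. Together with Proposition \ref{prop:env}, this gives
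\begin{equation}\label{eq:pointwise}
|F_{ij}|\le\alpha_{ij}\big(|L_i|+|L_j|\big)h,\qquad h(x)=\tfrac12\phi(x-m_{ij})+\tfrac12\phi(x-m_{ji}).
\end{equation}
A point $q$ in the convex hull of $\mu_i,\mu_j,\mu_i^*,\mu_j^*$ is within $\frac32R_{ij}$ of both $m_{ij}$ and $m_{ji}$. So for every $v\in\R^d$,
\[
\int\big(v^\top(x-q)\big)^2h(x)\,dx\le\big(1+\tfrac94R_{ij}^2\big)\|v\|^2\le3R_{ij}^2\|v\|^2 .
\]
For a unit vector $v$ and $k\in\{i,j\}$, the Cauchy--Schwarz inequality then yields
\[
\int|L_k(x)|\,|v^\top(x-\mu_i^*)|\,h(x)\,dx\le3R_{ij}^2\|\mu_k-\mu_k^*\|\le3R_{ij}^3\,\rho(\mu).
\]
Combine this with \eqref{eq:flux} and \eqref{eq:pointwise}. Since $R^3e^{-bR^2}$ is decreasing for $bR^2\ge\frac32$, and $y>9$,
\[
\|N_i\|\le6\rho(\mu)\sum_{j\ne i}\alpha_{ij}R_{ij}^3
\le6\rho(\mu)\frac{\pi_i}{\pi_{\min}}R_{\min}^3e^{-bR_{\min}^2}
=\tfrac34\pi_i\,\kappa R_{\min}\,\rho(\mu).\qedhere
\]
\end{proof}

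\begin{proof}[Proof of Theorem \ref{thm:pop}]
For $\mu\in\U$, Eq.~\eqref{eq:em}, Lemma \ref{lem:step} and Eq.~\eqref{eq:rho} give
\[
E(\mu^+)\le\kappa R_{\min}\,\rho(\mu)\le\kappa\min\big(E(\mu),\lambda R_{\min}\big).
\]
Hence $E(\mu^+)\le\kappa E(\mu)$ and, by \eqref{eq:kappa}, $\mu^+\in\U$. The theorem follows by induction on $t$.
\end{proof}

\section{PROOF FOR THE SAMPLE EM}\label{sec:sample}

Passing to samples takes one concentration bound, which covers the numerator and the denominator together. It is derived from Proposition \ref{prop:env} in Appendix \ref{app:sample}.

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:sep} and $n\pi_{\min}\ge6D$. With probability at least $1-\delta$, for all $i$ and all $\mu\in\U$,
\[
\max\Big(|\widehat W_i-W_i|,\ \sqrt b\,\|\widehat N_i-N_i\|\Big)\le160\sqrt{\pi_iD/n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Take $C_1=1400$ and $C=C_1^2$, and let $2\varepsilon_i$ be the last term of \eqref{eq:sampleerr}. By \eqref{eq:n}, Lemma \ref{lem:conc} applies and $\varepsilon_i\le\frac12\lambda R_{\min}$. On the event of that lemma, Lemma \ref{lem:step} and \eqref{eq:n} give, for all $\mu\in\U$,
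\begin{equation}\label{eq:hat}
|\widehat W_i-\pi_i|\le\tfrac14\pi_i,\qquad\|\widehat N_i\|\le\tfrac34\pi_iB_i(\mu),\qquad
\text{where }\ B_i(\mu)=\kappa R_{\min}\rho(\mu)+\varepsilon_i .
\end{equation}
Thus $\|\mu_i^+-\mu_i^*\|\le B_i(\mu)\le\lambda R_{\min}$, and the iterates stay in $\U$.

By \eqref{eq:kappa}, $2\kappa\varepsilon_j\le\sqrt{\pi_j}\,\varepsilon_j=\sqrt{\pi_i}\,\varepsilon_i\le\varepsilon_i$ for all $i,j$. Since $B_i(\mu)\le\kappa E(\mu)+\varepsilon_i$, it follows that for any $\beta\ge0$,
\begin{equation}\label{eq:induct}
\|\mu_j-\mu_j^*\|\le\beta+2\varepsilon_j\ \text{ for all }j
\quad\Longrightarrow\quad
B_i(\mu)\le\tfrac12\beta+2\varepsilon_i\ \text{ for all }i .
\end{equation}
Applying this to $\mu^t$ with $\beta=2^{-t}E(\mu^0)$ proves \eqref{eq:sampleerr} by induction.
\end{proof}

\appendix

\section{PROOFS FOR SECTION \ref{sec:sample}}\label{app:sample}

We use one standard fact \cite[Corollary 4.2.13]{vershynin}: a Euclidean ball or sphere of radius $r$ in $\R^k$ contains an $\eta$-net of at most $(1+2r/\eta)^k$ points.

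\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $G_i(x)=(1,\sqrt b\,(x-\mu_i^*))\in\R^{d+1}$. It suffices to bound the norm of
\[
\Delta_i(\mu)=\frac1n\sum_{\ell=1}^nw_i(X_\ell)G_i(X_\ell)-\E[w_i(X)G_i(X)]
=\big(\widehat W_i-W_i,\ \sqrt b\,(\widehat N_i-N_i)\big).
\]

\emph{A fixed estimate and direction.} Fix $i$, $\mu\in\U$ and a unit vector $v\in\R^{d+1}$, and put $g=v^\top G_i$. For any $m\in\R^d$,
\[
\int e^{|g(x)|}\phi(x-m)\,dx\le2e^{1+b/2}e^{\sqrt b\|m-\mu_i^*\|}\le6e^{\sqrt b\|m-\mu_i^*\|}.
\]
Proposition \ref{prop:env} gives $w_if\le p_i+\sum_{j\ne i}\alpha_{ij}\phi(\cdot-m_{ji})$. Moreover, $\sqrt b\,\|m_{ji}-\mu_i^*\|\le\frac32\sqrt bR_{ij}\le\frac12bR_{ij}^2$, because $bR_{ij}^2\ge y>9$. Therefore
\[
\E\big[w_ie^{|g|}\big]\le6\pi_i\big(1+e^{-y/2}/\pi_{\min}\big)\le12\pi_i .
\]
For $\tau\in[0,1]$, the exponential series and $0\le w_i\le1$ give $e^{\tau w_ig}\le1+\tau w_ig+\tau^2w_ie^{|g|}$. Hence $\E e^{\tau w_ig}\le\exp(\tau\E[w_ig]+12\pi_i\tau^2)$. By independence and Markov's inequality, $\Pr(v^\top\Delta_i(\mu)>13\pi_i\tau)\le e^{-n\pi_i\tau^2}$. The choice $\tau=\sqrt{6D/(n\pi_i)}\le1$ yields
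\[
\Pr\Big(v^\top\Delta_i(\mu)>32\sqrt{\pi_iD/n}\Big)\le e^{-6D}.
\]

\emph{A union bound.} The region $\U$ is a product of $K$ balls of radius at most $R_{\max}/2$. Take an $\eta$-net of each, with $\eta=\delta/(nR_{\max}^2)$. As $R_{\max}>8$, their product $\mathcal M$ has at most $(1+nR_{\max}^3/\delta)^{Kd}\le e^{4D}$ points. Take also a $\frac12$-net $\mathcal V$ of the unit sphere of $\R^{d+1}$, with at most $5^{d+1}\le e^D$ points. Every vector $\Delta$ satisfies $\|\Delta\|\le2\max_{v\in\mathcal V}v^\top\Delta$. So, outside an event of probability at most $Ke^{-D}\le\delta/2$,
\[
\|\Delta_i(\mu)\|\le64\sqrt{\pi_iD/n}\qquad\text{for all $i$ and all }\mu\in\mathcal M .
\]

\emph{Rounding to the net.} For $\mu\in\U$, the function $M(x)=\|x-\mu_1^*\|+2R_{\max}$ bounds every $\|x-\mu_k\|$ and every $\|G_i(x)\|$. The gradients $\nabla_{\mu_k}w_i=w_i(\mathbf 1_{k=i}-w_k)(x-\mu_k)$ thus have norms summing to at most $2M(x)$. Since $\U$ is convex, rounding $\mu$ to $\mathcal M$ changes $w_i(x)G_i(x)$ by at most $2\eta M(x)^2$. Now $\E M^2\le(\sqrt d+3R_{\max})^2\le16dR_{\max}^2$. By Markov's inequality, the sample mean of $M^2$ is at most $32dR_{\max}^2/\delta$ with probability at least $1-\delta/2$. In that case rounding changes each $\Delta_i(\mu)$ by at most
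\[
96\eta\,dR_{\max}^2/\delta=96d/n\le96\sqrt{\pi_iD/n},
\]
where we used $d\le D\le n\pi_i$. Adding the two bounds proves the lemma.
\end{proof}

\section{PROOFS FOR THE GRADIENT EM ALGORITHM}\label{app:grad}

\begin{proof}[Proof of Theorems \ref{thm:grad} and \ref{thm:samplegrad}]
In the sample case, work on the event where \eqref{eq:hat} holds. In the population case, Lemma \ref{lem:step} gives \eqref{eq:hat} for $W_i$ and $N_i$ with all $\varepsilon_i=0$. Put $a_i=\frac34s\pi_i$. Since $s\pi_i\le1$, the coefficient of $\mu_i-\mu_i^*$ in \eqref{eq:gem} has absolute value at most $1-s\pi_i+\frac14s\pi_i=1-a_i$. So in both cases,
\[
\|\mu_i^+-\mu_i^*\|\le(1-a_i)\|\mu_i-\mu_i^*\|+a_iB_i(\mu).
\]
The right side is at most $\lambda R_i$, so $\mu^+\in\U$. Under the hypothesis of \eqref{eq:induct}, it is also at most $(1-\frac12a_i)\beta+2\varepsilon_i\le\gamma\beta+2\varepsilon_i$. Induction with $\beta=\gamma^tE(\mu^0)$ gives both theorems.
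\end{proof}

\begin{remark}\label{rem:step}
The step size range in Theorem \ref{thm:grad} cannot be widened to $s<1/\pi_{\min}$. Take $K=2$, $\pi=(0.9,0.1)$ and $s=9$, with any centers satisfying \eqref{eq:sep}. Let $\mu\in\U$ have $\mu_1\ne\mu_1^*$ and $\mu_2=\mu_2^*$. Then \eqref{eq:gem} and Lemma \ref{lem:step} give
\[
\|\mu_1^+-\mu_1^*\|\ge\big(\tfrac78s\pi_1-1-\tfrac38s\pi_1\big)E(\mu)>3E(\mu).
\]
The argument in \cite[Appendix C]{SN} likewise uses $s<1/\pi_i$ for each $i$.
\end{remark}

\end{document}
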